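# Group-Nonlinear Empirical Bayes Estimates for a Heteroscedastic Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a normal mean vector with known, unequal variances, the group-linear estimator of Weinstein, Ma, Brown and Zhang is minimax. Under continuity conditions it also asymptotically matches the best rule that is linear given the variance. We show that minimaxity is compatible with the unrestricted oracle. We construct an estimator that is minimax at every sample size and attains the full Bayes risk under every joint distribution of means and variances with finite expected variance. No minimax estimator can do without this last condition. The same estimator satisfies a finite-sample oracle inequality, with leading constant one, against nonlinear rules and for arbitrary deterministic means. Against rules that are $\beta$-smooth in the variance, its regret has the optimal order under a moment condition, simultaneously for all $\beta>0$ and with no logarithmic loss.

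## 1 Introduction

Suppose that we observe independent variables
$$X_i\sim N(\theta_i,V_i),\qquad 1\le i\le n, \tag{1}$$
with known variances $V_i>0$. An estimator of $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ is judged by its risk
$$R_n(\boldsymbol\theta,\hat{\boldsymbol\theta})=\frac1n\sum_{i=1}^n E_{\boldsymbol\theta}(\hat\theta_i-\theta_i)^2 .$$
It is *minimax* if this risk never exceeds $\bar V=n^{-1}\sum_iV_i$, the risk of $\boldsymbol X$. Minimaxity guarantees that shrinkage does no harm. Empirical Bayes theory asks for something else: that shrinkage help nearly as much as it would help an oracle who knew how the means are distributed. With unequal variances the two demands have usually led to different estimators (Berger, 1976; Xie et al., 2012; Tan, 2015).

Weinstein, Ma, Brown and Zhang (2018), henceforth WMBZ, met both demands for a restricted oracle. Their Theorem 1 states that the group-linear estimator is minimax and, for i.i.d. pairs $(\theta_i,V_i)$, asymptotically as good as the best rule of the form
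$$X_i-b(V_i)\{X_i-a(V_i)\}. \tag{2}$$
It assumes that the optimal $a$ and $b$ are uniformly continuous, that $\bar V$ is bounded, and that the bins are suitably chosen. Their Theorem 2 gives the rate $n^{-2/3}$ when $\theta_i$ is a Lipschitz function of $V_i$.

Some later work sharpens the comparison with linear rules. Ignatiadis and Wager (2019) obtain optimal rates under a normal prior whose mean depends on covariates, and show that their estimator dominates $\boldsymbol X$ when the variances are equal. Ghosh et al. (2025) prove oracle inequalities with fast rates, for fixed $\boldsymbol\theta$, over rules of type (2).

Other work targets nonlinear rules. For a prior unrelated to the variances, see Jiang and Zhang (2009), Jiang (2020) and Chen and Wu (2026). Banerjee et al. (2020) and Sugasawa and Zhao (2026) estimate variance-dependent versions of Tweedie's formula. The closest result on a nonlinear oracle is due to Chen (2024). He assumes that the law of $\theta_i$ given $V_i$ belongs to a location-scale family, and obtains regret that is optimal up to logarithmic factors. To our knowledge, none of these nonlinear procedures has been shown to be minimax.

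We give a single minimax estimator with three further properties.

- It attains the full Bayes risk whenever $EV_1<\infty$, with no continuity assumption and no moment assumption on the means. The condition $EV_1<\infty$ is necessary.
- For deterministic means with bounded moments, it competes with smooth nonlinear rules at the optimal rate.
- For smooth conditional priors with enough moments, its regret is $O(n^{-2\beta/(2\beta+1)})$. Relative to Chen (2024), this removes both the logarithmic factors and the location-scale restriction.

The idea is to apply Stein shrinkage to just three observations. This yields a small but observable saving in estimated risk. We use the saving as the starting capital of a sequential procedure that bets on nonlinear rules. The capital never becomes negative, which gives minimaxity. It grows exponentially when a good rule exists, so starting small costs little.

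Section 2 sets up the oracle. Section 3 defines the estimator and states its properties, and Section 4 gives the matching lower bounds. All proofs are collected in the appendix.

## 2 A Compound Decision Problem with a Nonlinear Oracle

A *separable rule* estimates $\theta_i$ by $t(X_i,V_i)$. We write its risk as $R_n(\boldsymbol\theta,t)$. Suppose first that the triples $(X_i,\theta_i,V_i)$ are i.i.d. copies of $(Y,\xi,A)$, and let $G_v$ be the law of $\xi$ given $A=v$. The best of all estimators is then the separable rule
$$t^*(x,v)=E(\xi\mid Y=x,A=v).$$
Denote its risk given $A=v$ by $r^*(v)$, and put $r^*=Er^*(A)$.

This benchmark can be far below the linear one. If $\xi=\pm c\sqrt A$ with an independent fair sign, the best rule (2) has risk $c^2(1+c^2)^{-1}EA$, whereas $r^*\le 4c^2\Phi(-c)EA$. As $c$ grows, the first tends to $EA$ and the second to zero.

For finite-sample statements we fix $\boldsymbol V$ and let $\theta_i\sim G_i$ independently, with arbitrary $G_1,\dots,G_n$. The average risk is written $R_n(\boldsymbol G,\cdot)$. Point masses give the compound problem with deterministic means.

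For $\beta>0$ put
$$d=\lceil\beta\rceil,\qquad \rho=\frac1{2\beta+1},\qquad s=16d+10 .$$
On an interval $J$ define the Hölder norm
$$\|c\|_{\beta,J}=\max_{a<d}\sup_J|c^{(a)}|+\sup_{v\ne v'\in J}\frac{|c^{(d-1)}(v)-c^{(d-1)}(v')|}{|v-v'|^{\beta-d+1}} .$$
Below, $J=[v_0,v_1)$ with $0<v_0<v_1<\infty$. Let $\mathcal T(\beta,\kappa,L)$ be the class of rules $t=x+g(x,v)$ that are $s$ times continuously differentiable in $x$ and satisfy
$$\|\partial_x^a g(x,\cdot)\|_{\beta,J}\le L(1+|x|)^\kappa,\qquad 0\le a\le s,\quad x\in\mathbb R .$$
Rules (2) with Hölder coefficients are included when $\kappa=1$ and $L$ is large enough. The total cost of competing with this class on $N$ observations will turn out to be
$$\Psi_\beta(N)=\begin{cases}N^{1/(2\beta+1)},&\beta>1/2,\\ N^{1/2}\log(e+N),&\beta=1/2,\\ N^{1-\beta},&\beta<1/2.\end{cases}$$

## 3 Group-nonlinear Shrinkage Methods

The starting capital comes from an estimator of the type introduced by Berger (1976).

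**Lemma 1.** *Let $\varepsilon=(1+\sum_{i\le3}X_i^2/V_i^2)^{-1}$ and $\hat\theta_i=X_i-\varepsilon X_i/V_i$ for $i\le3$. Then*
$$\sum_{i\le3}E(\hat\theta_i-\theta_i)^2=\sum_{i\le3}V_i-E(\varepsilon+5\varepsilon^2).$$

Consider now a block of $n\ge3$ observations with all $V_i\in[1,2)$. With $\varphi$ the standard normal density, the *windows*
$$w_j(x)=\varphi(x-j)\Big/\sum_{j'\in\mathbb Z}\varphi(x-j'),\qquad j\in\mathbb Z,$$
sum to one. In each window we learn a polynomial correction to $X_i$ from $X_1,\dots,X_{i-1}$.

Fix $j$ and write $w=w_j$. Let $H_m(x)=\mathrm{He}_m\{(x-j)/\sqrt2\}/\sqrt{m!}$ be the orthonormal Hermite polynomials of $N(j,2)$, and let
$$\mathcal P(T,B)=\Big\{\sum_{m<T}c_mH_m:\ \sum_{m<T}\sqrt{m+1}\,|c_m|\le B\Big\}.$$
The localized version of Stein's (1981) risk estimate, and its derivative in the direction $q$, are
$$\ell_i(p)=\{wp^2+2V_i(wp)'\}(X_i),\qquad D_i(p;q)=\{2wpq+2V_i(wq)'\}(X_i).$$
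The next two steps are carried out for $T=2,4,8,\dots$ with $T\le n$.

*Step 1: candidates.* Let $\Omega_T$ be the set of quadruples $\omega=(B,\nu,\tau,h)$ of positive integers with $B^2,\nu,\tau\le T$ and $h\le\nu$. Given $\omega$, put
$$\gamma=\tau/\nu,\qquad \lambda_l^2=2^{-2l\gamma}+2^{(l-\nu)/2-l\gamma},\qquad \zeta^2=2\lceil\gamma\rceil\sum_{l=0}^h\lambda_l^2 .$$
Let $\psi(x,v)$ be the vector that lists, in nondecreasing order of $m$, the functions
$$\frac{\lambda_l}{\zeta\,(m+1)^{2\lceil\gamma\rceil+2}}\;H_m(x)\,\{2^l(v-\min I)\}^a\,1_I(v). \tag{3}$$
Here $0\le m<T$, $0\le l\le h$, $0\le a<\lceil\gamma\rceil$, and $I$ ranges over the $2^l$ half-open dyadic subintervals of $[1,2)$ of length $2^{-l}$. Define the closed convex set
$$\mathcal C=\{b:\ b^\top\psi(\cdot,v)\in\mathcal P(T,B)\text{ for all }v\in[1,2)\}.$$
Start from $b_4=0$ and the identity matrix $Q_3$. For $i\ge4$ set
$$p_i^\omega=b_i^\top\psi(\cdot,V_i),\qquad \nabla_i=D_i\big(p_i^\omega;\psi(\cdot,V_i)\big),\qquad Q_i=Q_{i-1}+w(X_i)\,\psi\psi^\top(X_i,V_i).$$
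Let $b_{i+1}$ be the projection of $b_i-\frac12Q_i^{-1}\nabla_i$ onto $\mathcal C$ in the norm $\|b\|_{Q_i}=(b^\top Q_ib)^{1/2}$.

*Step 2: betting.* Put $p_i^{[1]}=0$, $\pi_j=1/\{4(1+j^2)\}$ and $\eta=1/(256T)$. Give each $\omega\in\Omega_T$ the capital $W_3^\omega=\eta\pi_j\varepsilon/(T|\Omega_T|)$. For $i\ge4$ set
$$p_i^{[T]}=\frac{p_i^{[T/2]}+\sum_\omega W_{i-1}^\omega p_i^\omega}{1+\sum_\omega W_{i-1}^\omega},\qquad W_i^\omega=W_{i-1}^\omega\big\{1+\eta D_i(p_i^{[T]};p_i^{[T]}-p_i^\omega)\big\}. \tag{4}$$

Let $\hat p_{ij}$ be $p_i^{[T]}$ for the largest $T$. The *block estimator* is that of Lemma 1 for $i\le3$, and
$$\hat\theta_i=X_i+\sum_{j\in\mathbb Z}w_j(X_i)\hat p_{ij}(X_i),\qquad i\ge4 .$$
For a block with fewer than three observations it is $\boldsymbol X$.

*Remarks:*

1. Sequential compound estimation goes back to Samuel (1965). Step 1 is a version of the online Newton step of Hazan et al. (2007), with multiscale features in the spirit of Gaillard and Gerchinovitz (2015).
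2. Step 2 is the Prod update (Cesa-Bianchi et al., 2007) with a protected baseline (Even-Dar et al., 2008; Sani et al., 2014). Its second-order analysis follows Gaillard et al. (2014) and Wintenberger (2017), and the language of capital follows Orabona and Pál (2016).
3. We add two things to these tools. The protection is financed by Lemma 1, so the estimator is exactly minimax. Also, Lemma 3 controls the derivative in $\ell_i$ one polynomial degree at a time, which is what avoids logarithmic losses.

**Definition 1** (Group-nonlinear estimator). *For $k\in\mathbb Z$ let $\sigma_k=2^{k/2}$ and $\mathcal I_k=\{i:\sigma_k^2\le V_i<2\sigma_k^2\}$. Apply the block estimator to the pairs $(X_i/\sigma_k,V_i/\sigma_k^2)$, $i\in\mathcal I_k$, in their original order, and multiply the result by $\sigma_k$. Doing so for every $k$ defines $\hat{\boldsymbol\theta}^{GN}$.*

To state the oracle inequality, let $J$ contain all the $V_i$, and let $t$ be a rule on $\mathbb R\times J$ that is $s$ times continuously differentiable in $x$. For each nonempty group put
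$$g_k(x,v)=t(\sigma_kx,\sigma_k^2v)/\sigma_k-x,\qquad J_k=[1,2)\cap\sigma_k^{-2}J .$$
Define
$$N_{kj}=\sum_{i\in\mathcal I_k}Ee^{-(\theta_i/\sigma_k-j)^2/12},\qquad M_{kj}=1+\max_{a\le s}\sup_xe^{-|x-j|}\|\partial_x^ag_k(x,\cdot)\|_{\beta,J_k}.$$
Thus $N_{kj}$ counts the means near window $j$, and $M_{kj}$ measures the local roughness of $t$. Finally let
$$\Lambda_{kj}=\log(e+|j|)+\sum_i E\log(1+|\theta_i|/\sigma_k),$$
where the sum is over the first three indices of $\mathcal I_k$, or all of them if there are fewer.

**Theorem 1.** *The estimator $\hat{\boldsymbol\theta}=\hat{\boldsymbol\theta}^{GN}$ has the following properties.*

1. *For all $n$, $\boldsymbol\theta$ and $\boldsymbol V$, $R_n(\boldsymbol\theta,\hat{\boldsymbol\theta})\le\bar V$. The inequality is strict if some group has at least three members.*

2. *For every $\beta>0$ there is a constant $C_\beta$ such that, for all $n$, $\boldsymbol V$, $\boldsymbol G$, $J$ and $t$ as above,*
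$$R_n(\boldsymbol G,\hat{\boldsymbol\theta})\le R_n(\boldsymbol G,t)+\frac{C_\beta}n\sum_{k:\,\mathcal I_k\ne\emptyset}\sigma_k^2\sum_{j\in\mathbb Z}\min\Big[N_{kj},\ M_{kj}^2\big\{\Psi_\beta(N_{kj})+\Lambda_{kj}N_{kj}^{\rho/2}\big\}\Big]. \tag{5}$$
*If $t(X_i,V_i)=E(\theta_i\mid X_i)$ for all $i$, then $\Psi_\beta(N)$ can be replaced by $N^\rho$.*

3. *Let $(X_i,\theta_i,V_i)$, $i\ge1$, be i.i.d. from any population satisfying (1) with $EA<\infty$. Then, almost surely,*
$$\limsup_{n\to\infty} R_n(\boldsymbol\theta,\hat{\boldsymbol\theta})\le r^*\qquad\text{and}\qquad\frac1n\sum_{i=1}^nE\big[(\hat\theta_i-\theta_i)^2\mid\boldsymbol V\big]\to r^* .$$

*Remarks on the theorem:*

1. For i.i.d. variances, $\bar V$ stays bounded with positive probability only if $EA<\infty$. Outside a null set of variance sequences, parts 1 and 3 therefore give both conclusions of Theorem 1 of WMBZ. The benchmark is smaller, and their continuity and binning conditions are not needed.

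2. WMBZ ask whether higher-order regression rates are compatible with minimaxity, and (5) shows that they are. Let $\theta_i=a(V_i)$ with $\|a\|_{\beta,(0,v_1)}\le L$, $\beta\ge1/2$, and arbitrary $V_i\in(0,v_1)$. Take $t=a(v)$. On $J_k$, the function $a(\sigma_k^2v)/\sigma_k$ is a constant $c_k=O(1/\sigma_k)$ plus a function of bounded Hölder norm. With $z=|j-c_k|$ we get
$$M_{kj}\le C(1+z),\qquad N_{kj}\le Cne^{-z^2/24},\qquad\Lambda_{kj}\le C(1+|k|+z).$$
Since $\sum_{2^k<v_1}2^k(1+|k|)<\infty$, the risk is $O(n^{-2\beta/(2\beta+1)})$. The case $\beta=1$ recovers their rate $n^{-2/3}$.

For rates against the Bayes rule, we let both the atoms and the weights of $G_v$ move smoothly with $v$. We say that $(G_v)_{v\in J}$ is *$(\beta,L)$-smooth* if there are a probability measure $\mu$ and measurable functions $\Theta,\Gamma$ such that
$$G_v(\cdot)=\int1\{\Theta(v,u)\in\cdot\}\,e^{\Gamma(v,u)}\mu(du)$$
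and, for all $u$,
$$\|\Gamma(\cdot,u)\|_{\beta,J}\le L,\qquad\|\Theta(\cdot,u)\|_{\beta,J}\le L\{1+\inf_J|\Theta(\cdot,u)|\}.$$
This covers location-scale families of arbitrary shape, with Hölder location and scale and with the scale bounded away from zero. It also covers finite mixtures of such families with Hölder log-weights, so the shape of the prior may change with $v$.

**Theorem 2.** *Let $V_1,\dots,V_n$ be arbitrary points of $J$ and let $\beta>0$.*

1. *Let $\kappa\ge0$ and $\alpha>2\beta+2\kappa(2\beta+1)$. For every deterministic $\boldsymbol\theta$ with $n^{-1}\sum_i|\theta_i|^\alpha\le L$,*
$$R_n(\boldsymbol\theta,\hat{\boldsymbol\theta}^{GN})-\inf_{t\in\mathcal T(\beta,\kappa,L)}R_n(\boldsymbol\theta,t)\le C\,\Psi_\beta(n)/n. \tag{6}$$

2. *There is a finite $\alpha=\alpha(\beta)$ with the following property. Suppose that $(G_v)$ is $(\beta,L)$-smooth, that $\sup_v\int|\theta|^\alpha G_v(d\theta)\le L$, and that $\theta_i\sim G_{V_i}$ independently. Then*
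$$R_n(\boldsymbol G,\hat{\boldsymbol\theta}^{GN})-\frac1n\sum_{i=1}^nr^*(V_i)\le C\,n^{-2\beta/(2\beta+1)}. \tag{7}$$

*The constants $C$ depend only on $\beta,\kappa,\alpha,L$ and $J$. The estimator uses none of these quantities.*

## 4 Lower Bounds

Neither the condition $EA<\infty$ in Theorem 1 nor the rates in Theorem 2 can be improved.

**Theorem 3.**

1. *Let $V_1,V_2,\dots$ be i.i.d. with infinite mean. Almost surely, every sequence of minimax estimators satisfies*
$$\limsup_{n\to\infty}\ \inf_{\boldsymbol\theta}R_n(\boldsymbol\theta,\hat{\boldsymbol\theta})=\infty .$$

2. *Let $V_i=v_0+(v_1-v_0)(i-1)/n$, let $\kappa\ge1$, and let $L$ be large enough in terms of $\beta$ and $J$. There is $c>0$ such that the following holds for all large $n$ and every estimator, minimax or not. The supremum of the left side of (6) over the stated class is at least $c\Psi_\beta(n)/n$. The supremum of the left side of (7) is at least $cn^{-2\beta/(2\beta+1)}$.*

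Part 1 applies even when $\xi\equiv0$, in which case $r^*=0$. By part 2, insisting on minimaxity does not change the order of the regret.

For $\beta\le1/2$ the compound problem is strictly harder than the empirical Bayes problem. The reason is that a rough oracle can fit accidental patterns in a fixed $\boldsymbol\theta$. Rakhlin and Sridharan (2014) found an analogous transition in online regression.

## 5 Conclusion and Directions for Further Work

In the heteroscedastic normal problem, a minimax estimator can attain the Bayes risk under arbitrary dependence between means and variances, provided that the expected variance is finite. Under smoothness it can do so at the best possible rate.

The construction is designed for its proofs. Its constants are conservative, we have not studied it numerically, and we do not claim that it improves on the group-linear estimator at every $\boldsymbol\theta$. Two questions remain.

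1. The estimator depends on the order of the data. Averaging over all orders preserves minimaxity and Theorem 2, by Jensen's inequality. Is there a simple symmetric estimator, or an admissible one, with the same guarantees?
2. We have not optimized $s$ or $\alpha(\beta)$. What is the weakest tail condition under which (7) holds?

## Appendix: Proofs

**Proof of Lemma 1.** Put $S=\sum_{i\le3}X_i^2/V_i^2$ and $g_i=-\varepsilon X_i/V_i$. Then $\sum g_i^2=S\varepsilon^2$ and $\sum V_i\,\partial g_i/\partial X_i=-3\varepsilon+2S\varepsilon^2$. By Stein's identity, the risk difference is $E(5S\varepsilon^2-6\varepsilon)$. Now use $S\varepsilon=1-\varepsilon$. ∎

Lemmas 2–5 concern one block, with $n\ge3$ and $V_i\in[1,2)$, and one window $j$. We drop the subscripts from $g_k,N_{kj},M_{kj},\Lambda_{kj}$ and write $\hat p_i=\hat p_{ij}$. Sums over $i$ run from $4$ to $n$, and $C$ denotes constants that depend only on $\beta$. Put
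$$\chi(x)=e^{-(x-j)^2/8},\qquad[q]_i=w(X_i)q^2(X_i),$$
$$\Delta_i(p)=E\,w(X_i)\big\{(X_i+p(X_i)-\theta_i)^2-(X_i-\theta_i)^2\big\}.$$
In these expressions a function of $(x,v)$ is evaluated at $v=V_i$. A polynomial is *predictable* at time $i$ if its coefficients are bounded functions of $X_1,\dots,X_{i-1}$. For predictable $p$, Stein's identity gives $E\ell_i(p)=\Delta_i(p)$. Expanding the square gives
$$\ell_i(p)-\ell_i(q)=D_i(p;p-q)-[p-q]_i. \tag{8}$$

**Lemma 2** (Basic estimates). *We have $|H_m|\le1/\chi$, $w\le\chi^4/2$, and*
$$\sum_iE\chi(X_i)\le N,\qquad\sum_iE\chi^2(X_i)(X_i-\theta_i)^2\le4N. \tag{9}$$
*Let $p\in\mathcal P(T,B)$ with $B\ge1$. If $q\in\mathcal P(T,2B)$, then*
$$|D_i(p;q)|\le24B^2\chi(X_i). \tag{10}$$
*If $p$ is predictable and $q$ is any predictable polynomial of degree at most $m$, then*
$$ED_i^2(p;q)\le128(B^2+m)\,E[q]_i. \tag{11}$$

**Proof.** The bound on $H_m$ follows from the inequality $|\mathrm{He}_m(y)|\le\sqrt{m!}\,e^{y^2/4}$ (Indritz, 1961). By Poisson summation,
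$$\sum_{j'}\varphi(x-j')=1+2\sum_{k\ge1}e^{-2\pi^2k^2}\cos2\pi kx .$$
This function lies in $[0.9,1.1]$, and its derivative is at most $0.1$ in absolute value. Hence $w\le\chi^4/2$ and $|w'|\le(1+|x-j|)w\le\frac32\sqrt w$.

For $c>0$, a Gaussian integral gives
$$E\big(e^{-c(X_i-j)^2}\mid\theta_i\big)\le\exp\{-c(\theta_i-j)^2/(1+4c)\}.$$
Taking $c=1/8$ proves the first half of (9). The second half follows from the Cauchy–Schwarz inequality given $\theta_i$, with $c=1/2$ and $E(X_i-\theta_i)^4\le12$.

Since $H_m'=\sqrt{m/2}\,H_{m-1}$, both $\sqrt w|p|$ and $\sqrt w|p'|$ are at most $B\chi$. So for every polynomial $q$,
$$|D_i(p;q)|\le\big(8B\sqrt w\,|q|+4\sqrt w\,|q'|\big)(X_i). \tag{12}$$
This gives (10).

Under any normal law with variance $\sigma^2$, expansion in Hermite polynomials shows that $E(q')^2\le(m/\sigma^2)Eq^2$. The product of $\varphi(x-j)$ and the $N(\theta_i,V_i)$ density is proportional to a normal density with variance $V_i/(1+V_i)\ge1/2$, whatever the value of $\theta_i$. Conditioning on $\theta_i$ and the past, we get
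$$E[q']_i\le2m\,(1.1/0.9)\,E[q]_i\le4m\,E[q]_i .$$
Squaring (12) now gives (11). ∎

**Lemma 3** (Analysis of one candidate). *Let $\psi_u$ be the $u$-th coordinate of $\psi$, and let $m_u$ be its index $m$ in (3). For every nonrandom $b\in\mathcal C$,*
$$\sum_i\{\Delta_i(p_i^\omega)-\Delta_i(b^\top\psi)\}\le|b|^2+64\sum_u(B^2+m_u)\log\Big(1+\sum_iE[\psi_u]_i\Big).$$

**Proof.** Projection does not increase the distance to $b$, so
$$\|b_{i+1}-b\|_{Q_i}^2\le\|b_i-b\|_{Q_{i-1}}^2+[p_i^\omega-b^\top\psi]_i-\nabla_i^\top(b_i-b)+\tfrac14\nabla_i^\top Q_i^{-1}\nabla_i .$$
Apply (8), use $Q_i\succeq Q_{i-1}$, and sum over $i$:
$$\sum_i\{\ell_i(p_i^\omega)-\ell_i(b^\top\psi)\}\le|b|^2+\tfrac14\sum_i\nabla_i^\top Q_{i-1}^{-1}\nabla_i. \tag{13}$$

Write $Q_{i-1}=KK^\top$ with $K$ lower triangular, and let $f=K^{-1}\psi(\cdot,V_i)$. Because of the ordering of $\psi$, the coordinate $f_u$ is a predictable polynomial of degree at most $m_u$. Put $a_{iu}=[f_u]_i$. By (11),
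$$E\,\nabla_i^\top Q_{i-1}^{-1}\nabla_i=\sum_uED_i^2(p_i^\omega;f_u)\le128\sum_u(B^2+m_u)Ea_{iu}. \tag{14}$$
The normalization in (3) and the bound $wH_m^2\le1$ ensure that $\sum_ua_{iu}\le w(X_i)|\psi(X_i,V_i)|^2\le1$.

Let $P_{iu}$ be the ratio of the leading principal minors of $Q_i$ of orders $u$ and $u-1$. Since $Q_i=K\{\mathrm{Id}+(wff^\top)(X_i)\}K^\top$, we have
$$\log\frac{P_{iu}}{P_{i-1,u}}=\log\frac{1+a_{i1}+\dots+a_{iu}}{1+a_{i1}+\dots+a_{i,u-1}}\ge\frac{a_{iu}}2 .$$
Now $P_{3u}=1$. Also $P_{nu}$ is a Schur complement, so it is at most $(Q_n)_{uu}=1+\sum_i[\psi_u]_i$. Thus
$$\sum_ia_{iu}\le2\log\Big(1+\sum_i[\psi_u]_i\Big).$$
Combine this with (13), (14) and Jensen's inequality. ∎

**Lemma 4** (Analysis of the betting step). *For $T=1,2,4,\dots$ with $T\le n$, and for all data,*
$$\sum_i\ell_i(\hat p_i)\le\sum_i\ell_i(p_i^{[T]})+\pi_j\varepsilon. \tag{15}$$
*For such $T\ge2$ and every $\omega\in\Omega_T$,*
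$$\sum_i\{\Delta_i(p_i^{[T]})-\Delta_i(p_i^\omega)\}\le CT\{\log T+\log(1+N)+\Lambda\}. \tag{16}$$

**Proof.** Fix $T\ge2$. Write $p_i=p_i^{[T]}$, $W_i=\sum_\omega W_i^\omega$ and $z_i^\omega=D_i(p_i;p_i-p_i^\omega)$. By induction on $T$ and $i$, the capitals are positive and $p_i\in\mathcal P(T,\sqrt T)$. Indeed, $p_i$ is then a convex combination of members of that set, and (10) gives $|\eta z_i^\omega|\le1/2$. In particular, the series defining the block estimator converges.

By (4), $\sum_\omega W_{i-1}^\omega(p_i-p_i^\omega)=p_i^{[T/2]}-p_i$. Therefore
$$W_i-W_{i-1}=-\eta D_i\big(p_i;p_i-p_i^{[T/2]}\big). \tag{17}$$
By (8) and $W_n>0$,
$$\sum_i\{\ell_i(p_i)-\ell_i(p_i^{[T/2]})\}\le W_3/\eta=\pi_j\varepsilon/T .$$
Summing over successive stages proves (15).

Next, (17) and (10) give $W_n\le1+\sum_i\chi(X_i)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_i\{z_i^\omega-\eta(z_i^\omega)^2\}\le\frac1\eta\log\frac{W_n^\omega}{W_3^\omega}\le\frac1\eta\log\frac{1+\sum_i\chi(X_i)}{W_3^\omega}. \tag{18}$$
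By (11), $\eta E(z_i^\omega)^2\le E[p_i-p_i^\omega]_i$. So by (8), the expectation of the left side of (18) is at least the left side of (16). To bound the expectation of the right side, use Jensen's inequality, (9), $|\Omega_T|\le T^4$, and
$$E\log(1/\varepsilon)\le2\sum_{i\le3}E\log(1+|X_i|)\le C\Lambda .\qquad∎$$

**Lemma 5** (Analysis within each window).
$$\sum_i\{\Delta_i(\hat p_i)-\Delta_i(g)\}\le\pi_j+C\min\big[N,\ M^2\{\Psi_\beta(N)+\Lambda N^{\rho/2}\}\big].$$
*If $X_i+g(X_i,V_i)=E(\theta_i\mid X_i)$ for all $i$, then $\Psi_\beta(N)$ can be replaced by $N^\rho$.*

**Proof.** By (15) with $T=1$, $\sum_i\Delta_i(\hat p_i)\le\pi_j$. By (9), $-\sum_i\Delta_i(g)\le4N$. The left side is therefore at most $\pi_j+4N$. It remains to treat the case where $N>2$ and $M$ and $\Lambda$ are finite.

*Expansion of $g$.* With $Z$ standard normal, let $c_m(v)=E\{(gH_m)(j+\sqrt2Z,v)\}$. For $a=\min(m,s)$, Gaussian integration by parts gives
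$$c_m(v)=2^{a/2}\sqrt{(m-a)!/m!}\;E\{(H_{m-a}\,\partial_x^ag)(j+\sqrt2Z,v)\}.$$
By the Cauchy–Schwarz inequality,
$$\|c_m\|_{\beta,J_k}\le CM(m+1)^{-s/2}. \tag{19}$$
Continue $c_m$ to $[1,2)$ by its Taylor polynomials of degree $d-1$ at the ends of $J_k$. This preserves (19), with a larger $C$. For $v\in J_k$, the series $\sum_mc_m(v)H_m$ converges locally uniformly. It also converges in mean square to the continuous function $g(\cdot,v)$, so it equals $g(\cdot,v)$.

On each dyadic interval of length $2^{-l}$, let $c_{ml}$ be the Taylor polynomial of $c_m$ of degree $d-1$ at the left endpoint. Put $c_{m,-1}=0$. By (19), both $|c_m-c_{ml}|$ and $|c_{ml}-c_{m,l-1}|$ are at most
$$CM(m+1)^{-s/2}2^{-l\beta}. \tag{20}$$
Norms on polynomials of degree less than $d$ are equivalent. So (20) also bounds the coefficients of $c_{ml}-c_{m,l-1}$ in the rescaled monomials of (3). Moreover, $\sum_m\sqrt{m+1}\sup|c_{ml}|\le C_1M$ for every $l$, where $C_1$ depends only on $\beta$.

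*Choice of a candidate.* Take
$$B=\lceil C_1M\rceil,\qquad\nu=\lceil\log_2N\rceil,\qquad\tau=\lceil\beta\nu\rceil,$$
and leave $h\le\nu$ free for now. Let $T$ be the least power of two that is at least $\max(B^2,\nu,\tau,N^{\rho/4})$. Then $T\le CM^2N^{\rho/4}$. If $T>N$, the bound $\pi_j+4N$ already suffices. Otherwise $T\le N\le n$, so the candidate $\omega=(B,\nu,\tau,h)\in\Omega_T$ is in use.

Since $0\le\gamma-\beta\le1/\nu$ and $\lceil\gamma\rceil=d$, we have $1\le\zeta\le C$ and
$$\lambda_l^2\asymp2^{-2l\beta}+N^{-1/2}2^{l(1/2-\beta)},\qquad l\le\nu. \tag{21}$$
The first term is the larger one exactly when $2^l\le N^\rho$.

Let $q=\sum_{m<T}c_{mh}H_m$. Telescoping over $l$ writes $q=b^\top\psi$ with $b\in\mathcal C$. By (20), (21) and $s>4d+5$,
$$|b|^2\le CM^2\sum_{l\le h}2^{l(1-2\beta)}\lambda_l^{-2}\le CM^2S_h,\qquad S_h:=\sum_{l\le h}\min\big\{2^l,\ N^{1/2}2^{l(1/2-\beta)}\big\}.$$

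*The logarithmic terms in Lemma 3.* Put $y_m=N(m+1)^{-4d-4}$. By Lemma 2, $\sum_iE[H_m]_i\le N$. For fixed $(m,l,a)$, concavity then bounds the sum of the logarithms over the $2^l$ intervals by $2^l\log(1+2^{-l}\lambda_l^2y_m)$. The levels with $2^l\le N^\rho$ contribute at most
$$\sum_{l\ge0}2^l\log(1+Cy_m2^{-l/\rho})\le Cy_m^\rho .$$
By $\log(1+x)\le x$ and (21), the other levels contribute at most $C(m+1)^{-4d-4}S_h$. Since $(4d+4)\rho>2$, both bounds remain summable in $m$ after multiplication by $B^2+m$. Lemma 3 therefore gives
$$\sum_i\{\Delta_i(p_i^\omega)-\Delta_i(q)\}\le CM^2(N^\rho+S_h). \tag{22}$$

*Approximation error.* Because $s/2-1\ge4/\rho$, we have $T^{1-s/2}\le1/N$. Thus (19) and (20) give $|q-g|\le\delta/\chi$, where $\delta=CM(N^{-1}+2^{-h\beta})$. Also $|g|\le CM/\chi$. Now
$$\Delta_i(q)-\Delta_i(g)=E[q-g]_i+2E\big\{w(q-g)(X_i+g-\theta_i)\big\}.$$
By (9), the first terms sum to at most $\delta^2N$, and the second terms to at most $CM\delta N$.

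In the general case take $h=\nu$. Then $S_h\le C\Psi_\beta(N)$. The approximation error is at most $CM^2(1+N^{1-\beta})\le CM^2\Psi_\beta(N)$.

If $X_i+g$ is the posterior mean, the second terms vanish, and we take $h=\lceil\rho\nu\rceil$. Then $S_h\le CN^\rho$ and $\delta^2N\le CM^2N^\rho$.

In either case, add (15), (16) and (22) to the approximation error. Since $T\le N$, the right side of (16) is at most $CM^2N^{\rho/4}(\log N+\Lambda)\le CM^2\Lambda N^{\rho/2}$. ∎

**Proof of Theorem 1.** By rescaling, it suffices to prove parts 1 and 2 for one block with $V_i\in[1,2)$.

*Part 1.* There is nothing to prove if $n<3$. For $i\ge4$, Jensen's inequality with weights $w_j(X_i)$ gives
$$E(\hat\theta_i-\theta_i)^2\le V_i+\sum_j\Delta_{ij}(\hat p_{ij}), \tag{23}$$
where $\Delta_{ij}$ denotes $\Delta_i$ in window $j$. By (15) with $T=1$, and since $\sum_j\pi_j<1$, these coordinates have total risk at most $\sum_{i\ge4}V_i+E\varepsilon$. Adding Lemma 1 yields
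$$\sum_{i=1}^nE(\hat\theta_i-\theta_i)^2\le\sum_{i=1}^nV_i-5E\varepsilon^2 .$$

*Part 2.* Since the windows sum to one,
$$E\{t(X_i,V_i)-\theta_i\}^2=V_i+\sum_j\Delta_{ij}(g).$$
Subtract this from (23) and apply Lemma 5. The coordinates $i\le3$ and the terms $\pi_j$ add at most $7$ to the total. This constant is absorbed in $C_\beta$. Indeed, each minimum in (5) is at least $\min(N_{kj},1)$, and $\sum_jN_{kj}\ge1$ in a nonempty block. The same observation covers blocks with $n<3$.

*Part 3.* Let $g$ be infinitely differentiable with compact support in $\mathbb R\times(0,\infty)$, and put $t=x+g$. In a group whose variance range misses the support of $g$, part 1 shows that $\hat{\boldsymbol\theta}$ is no worse than $t$. Only finitely many groups remain. In each of them apply part 2 with $\beta=1$ and with point masses at the realized means.

The $M_{kj}$ are bounded, and each $\Lambda_{kj}$ is eventually constant in $n$. For fixed $m$, the windows $|j|\le m$ therefore contribute $O(n^{-2/3})$ to (5). For the other windows, the strong law gives
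$$\frac1n\sum_{|j|>m}N_{kj}\to E\Big[1\{\sigma_k^2\le A<2\sigma_k^2\}\sum_{|j|>m}e^{-(\xi/\sigma_k-j)^2/12}\Big].$$
This limit tends to zero as $m\to\infty$, by bounded convergence. Applying the strong law also to $R_n(\boldsymbol\theta,t)$, we obtain, almost surely,
$$\limsup_nR_n(\boldsymbol\theta,\hat{\boldsymbol\theta})\le E\{t(Y,A)-\xi\}^2=r^*+E(g-g^*)^2(Y,A),$$
where $g^*=t^*-x$. By Jensen's inequality, $E\,g^*(Y,A)^2\le EA<\infty$. Smooth compactly supported functions are dense in $L^2$ of any Borel probability measure on $\mathbb R\times(0,\infty)$. Taking a sequence $g\to g^*$ proves the first assertion.

Given the variance sequence, part 1 bounds $R_n$ by $\sup_n\bar V$, which is finite almost surely. Fatou's lemma then gives $\limsup_nE(R_n\mid\boldsymbol V)\le r^*$. Conversely, every estimator satisfies $E(R_n\mid\boldsymbol V)\ge n^{-1}\sum_ir^*(V_i)$, and this average tends to $r^*$. ∎

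From here on, constants may also depend on $\kappa,\alpha,L$ and $J$.

**Lemma 6** (Smoothness of the Bayes rule). *Let $(G_v)$ be $(\beta,L)$-smooth, with $\sup_v\int|\theta|^\alpha G_v(d\theta)\le L$ for some $\alpha>0$. Then $t^*\in\mathcal T(\beta,\kappa,L')$, where $\kappa$ depends only on $\beta$, and $L'$ only on $\beta,\alpha,L,J$.*

**Proof.** Fix $x$. Put $y=1+|x|$ and $K_u=1+\inf_J|\Theta(\cdot,u)|$. The marginal density is $f(x,v)=\int e^{F_u(v)}\mu(du)$, where
$$F_u(v)=\Gamma(v,u)-\frac{\{x-\Theta(v,u)\}^2}{2v}-\frac12\log(2\pi v),\qquad\|F_u\|_{\beta,J}\le C(y+K_u)^2 .$$
By Markov's inequality, all the $G_v$ give mass at least $1/2$ to a common bounded interval. Hence $f(x,v)\ge ce^{-C_1y^2}$.

Let $I\subset J$ be an interval of length at most $y^{-2/\min(\beta,1)}$. For $a\le s+1$, the product and chain rules give
$$\|\partial_x^ae^{F_u}\|_{\beta,I}\le C(y+K_u)^{\kappa_1}\sup_Ie^{F_u},\qquad\kappa_1=s+1+2d. \tag{24}$$
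Choose $C_2\ge2$ with $C_2^2\ge16v_1C_1$, and consider two cases.

- If $K_u\le C_2y$, the oscillation of $F_u$ on $I$ is at most $C$. So (24) is at most $Cy^{\kappa_1}\inf_Ie^{F_u}$.
- If $K_u>C_2y$, then $|x-\Theta(v,u)|\ge K_u/2$. So (24) is at most $Ce^{-K_u^2/(16v_1)}\le C\inf_If(x,\cdot)$.

These bounds justify differentiation under the integral sign, and they give
$$\|\partial_x^af(x,\cdot)\|_{\beta,I}\le Cy^{\kappa_1}\inf_If(x,\cdot),\qquad a\le s+1 .$$
By Tweedie's formula, $g^*=v\,\partial_xf/f$. For $a\le s$, the derivative $\partial_x^ag^*$ is thus $v$ times a fixed polynomial in the ratios $\partial_x^bf/f$, $b\le s+1$. The quotient and product rules give $\|\partial_x^ag^*(x,\cdot)\|_{\beta,I}\le Cy^{\kappa_2}$, with $\kappa_2$ depending only on $\beta$.

For two points of $J$ that lie in no common $I$, bound the Hölder quotient using the supremum norm. This costs at most a further factor $2y^{2/\min(\beta,1)}$. ∎

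**Proof of Theorem 2.** A bounded number of groups meet $J$, so we fix one and drop the index $k$.

In part 1 the assumptions give
$$M_j\le C(1+|j|)^\kappa,\qquad\sum_j(1+|j|)^\alpha N_j\le Cn,\qquad\Lambda_j\le\log(e+|j|)+C\log(en).$$
The condition on $\alpha$ says that $(\alpha\rho-2\kappa)/(1-\rho)>1$. Hölder's inequality therefore yields
$$\sum_j(1+|j|)^{2\kappa}\log(e+|j|)\,N_j^\rho\le Cn^\rho. \tag{25}$$
If $N_j\le1$, the minimum in (5) is at most $N_j^\rho$. If $1<N_j\le n$, then $\Psi_\beta(N_j)\le\Psi_\beta(n)(N_j/n)^\rho$ and $N_j^{\rho/2}\le N_j^\rho$. So (25) bounds the sum over $j$ in (5) by $C\Psi_\beta(n)$, apart from the term
$$C\log(en)\sum_{j:N_j>1}(1+|j|)^{2\kappa}N_j^{\rho/2}.$$
For $|j|>n^{\rho/(8\kappa+4)}$ we have $\log(en)\le C\log(e+|j|)$, and (25) applies again. The remaining $j$ contribute at most $Cn^{3\rho/4}\log(en)\le Cn^\rho$. This proves (6).

For part 2, take $\kappa$ from Lemma 6 and any $\alpha>2\beta+2\kappa(2\beta+1)$. Repeat the calculation with $t=t^*$, using the version of (5) with $N^\rho$ in place of $\Psi_\beta(N)$. ∎

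**Proof of Theorem 3.** *Part 1.* Let $S_n=V_1+\dots+V_n$. We first show that, almost surely, $V_n>S_{n-1}$ infinitely often. This follows from a theorem of Kesten (1971), but a short proof is available.

Put $\bar F(x)=P(V_1>x)$ and $m(x)=E\min(V_1,x)$. The function $\log m$ is concave and unbounded, with right derivative $\bar F/m$. Hence
$$\sum_{n\ge2}V_n\bar F(S_{n-1})/m(S_{n-1})=\infty .$$
On the event that $V_n\le S_{n-1}$ eventually, it follows that $\sum_nU_n=\infty$, where
$$U_n=\min(V_n,S_{n-1})\,\bar F(S_{n-1})/m(S_{n-1})\in[0,1].$$
Both $U_n$ and $1\{V_n>S_{n-1}\}$ have conditional mean $\bar F(S_{n-1})$ given the past. By Lévy's conditional Borel–Cantelli lemma, their sums diverge together almost surely. The event is therefore null.

Now fix $n$ with $V_n>S_{n-1}$. A minimax estimator has $E_{\boldsymbol\theta}(\hat\theta_n-\theta_n)^2\le2V_n$ for all $\boldsymbol\theta$, so the bias of $\hat\theta_n$ is at most $\sqrt{2V_n}$ in absolute value. Increasing $\theta_n$ by $4\sqrt{V_n}$ thus raises the mean of $\hat\theta_n$ by at least $\sqrt{V_n}$. The $\chi^2$ divergence between the two sampling distributions is $e^{16}-1$. By the Cauchy–Schwarz inequality, $\mathrm{Var}_{\boldsymbol\theta}(\hat\theta_n)\ge e^{-16}V_n$ for every $\boldsymbol\theta$. Hence $\inf_{\boldsymbol\theta}R_n\ge e^{-16}S_{n-1}/n$, which tends to infinity.

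*Part 2.* We begin with the classical regression construction. Divide $J$ into $m=\lceil n^\rho\rceil$ equal intervals, and let $\phi_u$ be a fixed smooth bump rescaled to the $u$-th of them. For small $c_0$, every function $a=c_0m^{-\beta}\sum_u\pm\phi_u$ has $\|a\|_{\beta,J}\le1$. The means $\theta_i=a(V_i)$ are allowed in both (6) and (7), and the oracle $t=a(v)$ has zero risk.

With independent fair signs, the Bayes problem splits into $m$ two-point normal problems. In each, the squared distance between the two mean vectors is of order $nm^{-2\beta-1}\asymp1$, so the Bayes risk is at least a positive constant. Every estimator therefore has maximal risk at least $cm/n$. This settles (7), and it settles (6) for $\beta>1/2$.

For $\beta\le1/2$, let the $\theta_i$ be independent fair signs. The Bayes rule is $t_0=\tanh(x/v)$, so every estimator has $ER_n(\boldsymbol\theta,\hat{\boldsymbol\theta})\ge ER_n(\boldsymbol\theta,t_0)$. The bias of $t_0$ in coordinate $i$ is $-\mu_i\theta_i$, with nonrandom $\mu_i\ge c>0$. If $\|a\|_{\beta,J}\le1$ and $L$ is large, then $t_0+a\in\mathcal T(\beta,\kappa,L)$, and
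$$n\{R_n(\boldsymbol\theta,t_0)-R_n(\boldsymbol\theta,t_0+a)\}=2\sum_i\mu_i\theta_ia(V_i)-\sum_ia^2(V_i). \tag{26}$$

The oracle may choose $a$ after seeing $\boldsymbol\theta$. For a dyadic subinterval $I$ of $J$, let $\phi_I$ be the tent function of height one on $I$, and put $Z_I=\sum_i\mu_i\theta_i\phi_I(V_i)$. Take
$$a=c_0\sum_{l:\ n^\rho\le2^l\le n/8}2^{-l\beta}\sum_{I\text{ of level }l}\operatorname{sign}(Z_I)\,\phi_I .$$
Then $\sup|a|\le Cc_0n^{-\rho\beta}$, and
$$|a(v)-a(v')|\le Cc_0\sum_l2^{-l\beta}\min(1,2^l|v-v'|)\le Cc_0|v-v'|^\beta .$$
So $\|a\|_{\beta,J}\le1$ for small $c_0$. Khintchine's inequality gives $E|Z_I|\ge c(n2^{-l})^{1/2}$ at level $l$. For large $n$, the expectation of (26) is therefore at least
$$c\,c_0\sqrt n\sum_{l:\ n^\rho\le2^l\le n/8}2^{l(1/2-\beta)}-Cc_0^2n^\rho\ \ge\ (c'c_0-Cc_0^2)\,\Psi_\beta(n).$$
Taking $c_0$ small completes the proof. ∎
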